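\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ZB}{Z_{\mathrm{B}}}
\newcommand{\ZM}{Z_{\mathrm{MF}}}
\newcommand{\DM}{D_{\mathrm{MF}}}
\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}

\title{The Bethe Approximation for Attractive Ising Models: Exponential Accuracy in the Girth, Sharp Dependence on the Degree, and Arbitrary Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the error of the Bethe approximation, the variational problem behind loopy belief propagation, for attractive Ising models. The bounds hold at every temperature and for external fields of arbitrary signs. On a graph with $n$ vertices, edge set $E$ and girth $g$, the error in the log-partition function is at most $\sqrt{2n|E|}\,\theta^{g/4}/(1-\theta)$, where $\theta<1$ is the hyperbolic tangent of the largest coupling. The error per vertex is therefore exponentially small in the girth, even at phase transitions, and the exponent is optimal within a factor of four. This follows from a bound for general graphs in terms of weighted path counts, which also yields guarantees for marginals. When the degrees are at most $d$ and the couplings at most $\beta/d$, we further show that the Bethe and mean-field approximations both have error at most $\beta n\log(4d)/d$. For attractive models this improves the known $O(\beta n/\sqrt d)$ bound, and its dependence on $d$ is optimal, including the logarithm. The proofs replace interactions by external fields that depend monotonically on the original field.
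\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the accuracy of variational inference in attractive binary pairwise graphical models. Let $G=(V,E)$ be a simple graph with $n$ vertices, none of them isolated. Each edge $e=ij$ carries a coupling $J_e=J_{ij}>0$, and we put $J_{ij}=0$ for all other pairs. Given a field $h\in\R^V$, the Ising model assigns to $\sigma\in\{\pm1\}^V$ the probability
\begin{equation}\label{eq:ising}
\frac{1}{Z(G,h)}\exp\Big(\sum_{ij\in E}J_{ij}\sigma_i\sigma_j+\sum_{i\in V}h_i\sigma_i\Big).
\end{equation}
No condition is placed on $h$. Fields of both signs are the usual case in applications such as image segmentation, where $h_i$ records the evidence at pixel $i$. In this generality, approximating $Z$ is as hard as approximately counting independent sets in bipartite graphs \cite{GJ}.

The Bethe approximation to $Z$ is defined by
\begin{equation}\label{eq:bethe}
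\log\ZB(G,h):=\max_{p}\Big\{\sum_{ij\in E}\big(J_{ij}\E_{p_{ij}}[\sigma_i\sigma_j]+H(p_{ij})\big)+\sum_{i\in V}\big(h_i\E_{p_i}[\sigma_i]-(\deg i-1)H(p_i)\big)\Big\}.
\end{equation}
Here $H$ is the entropy, each $p_i$ is a distribution on $\{\pm1\}$, and each $p_{ij}$ is a distribution on $\{\pm1\}^2$ with marginals $p_i$ and $p_j$. The stationary points of this problem correspond to the fixed points of belief propagation (BP) \cite{YFW}. Restricting to $p_{ij}=p_i\otimes p_j$ gives the mean-field approximation $\ZM\le\ZB$. We study the errors
\begin{equation}\label{eq:errors}
D(h):=\log Z(G,h)-\log\ZB(G,h),\qquad \DM(h):=\log Z(G,h)-\log\ZM(G,h).
\end{equation}
Ruozzi \cite{Ruozzi}, confirming a conjecture from \cite{SWW}, proved that $\ZB\le Z$ for attractive models, so $0\le D\le\DM$. The optimization problem \eqref{eq:bethe} is also tractable. Its value can be approximated in deterministic polynomial time \cite{WJ}, and for $h\ge0$ it is reached by BP from the all-ones initialization \cite{Koehler}.

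Upper bounds on $D$ are much less complete, and two questions stand out. The first is how quickly the error decreases as short cycles disappear. The loop series \cite{CC} expresses $D$ exactly, but as a sum of exponentially many terms that may have either sign. Quantitative guarantees usually assume decay of correlations on the computation tree \cite{TJ,Weitz}, or that a weighted non-backtracking matrix has spectral radius below one \cite{SKZ}. For a uniform field, Dembo and Montanari \cite{DM} and Dembo, Montanari and Sun \cite{DMS} showed that the Bethe prediction is correct up to $o(n)$ on locally tree-like graphs at every temperature. The work \cite{DM} also gives exponentially small errors for marginals when the field is strictly positive, at a rate that depends on the field and on the maximum degree. Finer results exist for particular random graphs (e.g., \cite{CKRZZ}). Arguments based on the decay of boundary influence cannot give an exponential rate uniformly, because on a regular tree at zero field this influence decays polynomially at the critical temperature and does not decay below it.

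The second question is how quickly the error decreases with the degree. Here the available bounds come from the mean-field approximation \cite{BM,JKM,JKR,Augeri,Eldan}. In particular, Augeri \cite{Augeri} proved $\DM=O(\sqrt n\,\|J\|_F)$ for couplings of arbitrary signs. This is $O(\beta n/\sqrt d)$ on a $d$-regular graph with couplings $\beta/d$. Better estimates are known when $J$ has low effective rank \cite{Eldan}, and for nearly regular ferromagnets in a uniform field \cite{DebM}, but they do not cover general graphs and fields.

We address both questions without restricting the temperature or the field. Firstly, we prove that on every graph of girth $g$,
\begin{equation}\label{eq:intro_girth}
0\le D(h)\le\frac{\sqrt{2n|E|}}{1-\theta}\,\theta^{g/4},\qquad\theta:=\max_{e\in E}\tanh J_e
\end{equation}
(Theorem~\ref{thm:girth}). The base of the exponential is $\theta$, which is always below one, whereas high-temperature arguments give $(d-1)\theta$ on $d$-regular graphs. We know of no earlier bound that is exponentially small in the girth at all temperatures, even for $h=0$. We derive \eqref{eq:intro_girth} from a bound for arbitrary graphs (Theorem~\ref{thm:general}), which also applies to sparse random graphs and high-dimensional lattices.

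Secondly, we show that the Bethe marginals are exponentially accurate in $\ell_1$, after integration over a uniform shift of the field (Theorem~\ref{thm:marg}). For strictly positive fields no shift is needed, and the exponent depends on neither the field nor the degrees.

Thirdly, we prove that on every graph,
\begin{equation}\label{eq:intro_degree}
0\le D(h)\le\DM(h)\le\sum_{i\in V}\big(\max_kJ_{ik}\big)\log(4\deg i)
\end{equation}
(Theorem~\ref{thm:degree}). In the scaling above this replaces $n/\sqrt d$ by $n\log d/d$.

Fourthly, we give examples in which $D$ has order $n\theta^g/g$ and $n\log d/d$, respectively (Proposition~\ref{prop:lower}). Thus \eqref{eq:intro_degree} is sharp up to a constant factor. In \eqref{eq:intro_girth} the best constant in the exponent lies between $1/4$ and $1$, and we do not determine it.

The proofs remove the interactions gradually and compensate with fields computed from the current model. Compensated edge deletion was studied by Choi and Darwiche \cite{CD}, and interpolation paths that depend on the current Gibbs measure by Barbier and Macris \cite{BarM}. The use of the FKG inequality to make covariances small on average over the field appears in \cite{Chatterjee}. Our new step is a choice of compensating fields with two properties: the only error is a covariance, and the fields are monotone in $h$. The second property lets a single scalar shift of $h$ control every intermediate model.

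Section~\ref{sec:structure} collects the structural facts we need. Sections~\ref{sec:bethe} and~\ref{sec:degree} treat the dependence on cycles and on degrees, respectively. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conclusion} discusses what remains open.

\subsection{Notation and terminology}

Vectors are ordered coordinatewise, and a map is \emph{monotone} if it preserves this order. We write $\one$ for the all-ones vector, $\one_i$ for the $i$-th unit vector, and $\partial i$ for the set of neighbors of $i$. For each edge we set
\[
\theta_e:=\tanh J_e,\qquad\kappa_e:=\theta_e/(1-\theta_e)^2 .
\]
Expectation and covariance under \eqref{eq:ising} are denoted by $\langle\cdot\rangle_{G,h}$ and $\Cov_{G,h}$. The magnetization and susceptibility at $i$ are
\[
m_i(G,h):=\langle\sigma_i\rangle_{G,h},\qquad\chi_i(G,h):=\sum_{v\in V}\Cov_{G,h}(\sigma_i,\sigma_v).
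\]

Two classical results are used throughout. The FKG inequality \cite{FKG} states that monotone functions of $\sigma$ have nonnegative covariance under \eqref{eq:ising}, for every $h$. Since $\partial m_i/\partial h_v=\Cov(\sigma_i,\sigma_v)$, it implies that $m_i$ is monotone in $h$. Tarski's theorem \cite{Tarski} states that a monotone map $\psi:[-1,1]^k\to[-1,1]^k$, continuous or not, has a greatest fixed point, equal to $\sup\{b:\psi(b)\ge b\}$. By this formula, if $\psi$ is also monotone in a parameter, then so is its greatest fixed point.

\section{Monotonicity and Edge Removal}\label{sec:structure}

A message vector $\nu$ has one coordinate $\nu_{i\to j}\in[-1,1]$ for each directed edge. The BP update is
\[
T_{G,h}(\nu)_{i\to j}:=\tanh\Big(h_i+\sum_{k\in\partial i\setminus j}\atanh(\theta_{ki}\nu_{k\to i})\Big),
\]
which is continuous and monotone in $(\nu,h)$. The free energy of a message vector is
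\begin{equation}\label{eq:Phi}
\Phi_{G,h}(\nu):=\sum_{i\in V}\log\sum_{s=\pm1}e^{h_is}\prod_{k\in\partial i}(1+\theta_{ki}\nu_{k\to i}s)+\sum_{ij\in E}\log\frac{\cosh J_{ij}}{1+\theta_{ij}\nu_{i\to j}\nu_{j\to i}}.
\end{equation}
We use the standard correspondence between \eqref{eq:bethe} and BP for strictly positive models \cite{YFW}, in the form
\begin{equation}\label{eq:YFW}
\log\ZB(G,h)=\max\{\Phi_{G,h}(\nu):T_{G,h}(\nu)=\nu\}.
\end{equation}

In general a BP step may decrease $\Phi$. It cannot do so when all messages move in the same direction. This observation is due to Koehler \cite{Koehler}, who worked with $h\ge0$. The short proof below applies to every field.

\begin{lemma}\label{lem:improve}
Write $T=T_{G,h}$ and $\Phi=\Phi_{G,h}$. If $T(\nu)\le\nu$ or $T(\nu)\ge\nu$, then $T^k(\nu)$ converges to a fixed point $\nu^\infty$ of $T$, and $\Phi(\nu^\infty)\ge\Phi(\nu)$.
\end{lemma}

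\begin{proof}
Differentiating \eqref{eq:Phi} at a message vector $x$ gives
\[
\frac{\partial\Phi(x)}{\partial x_{j\to i}}=\frac{\theta_{ij}\,\big(T(x)_{i\to j}-x_{i\to j}\big)}{\big(1+\theta_{ij}x_{j\to i}T(x)_{i\to j}\big)\big(1+\theta_{ij}x_{j\to i}x_{i\to j}\big)},
\]
where the denominator is positive. Suppose that $T(\nu)\le\nu$. Every $x$ on the segment between $T(\nu)$ and $\nu$ satisfies $T(x)\le T(\nu)\le x$, so $\nabla\Phi(x)\le0$. Hence $\Phi(T(\nu))\ge\Phi(\nu)$. Since $T^2(\nu)\le T(\nu)$, the argument can be repeated. The iterates decrease to a limit, and the claim follows by continuity. The case $T(\nu)\ge\nu$ is symmetric.
\end{proof}

Next we replace one edge by two fields and compute the effect on $\log Z$ and on $\Phi$. Only one of the two fields has to come from a true magnetization. The other is free.

\begin{lemma}\label{lem:cut}
Let $e=ij\in E$, $G'=G-e$ and $a=m_i(G',h)$. For any $b\in[-1,1]$, define
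\begin{equation}\label{eq:hprime}
h'=h+\atanh(\theta_eb)\one_i+\atanh(\theta_ea)\one_j .
\end{equation}
Let $\nu'$ be a message vector on $G'$, and extend it to $\nu$ on $G$ by $\nu_{i\to j}=a$ and $\nu_{j\to i}=b$. Then
\begin{equation}\label{eq:cut}
\log Z(G,h)-\Phi_{G,h}(\nu)\le\log Z(G',h')-\Phi_{G',h'}(\nu')+\kappa_e\Cov_{G',h}(\sigma_i,\sigma_j).
\end{equation}
Moreover, $T_{G,h}(\nu)$ and $T_{G',h'}(\nu')$ agree on the directed edges of $G'$.
\end{lemma}

\begin{proof}
The last statement is immediate from the definition of $T$. Write $\langle\cdot\rangle=\langle\cdot\rangle_{G',h}$, and let
\[
N=\big\langle(1+\theta_eb\sigma_i)(1+\theta_ea\sigma_j)\big\rangle,\qquad q=\sqrt{(1-\theta_e^2a^2)(1-\theta_e^2b^2)} .
\]
The identity $1+us=\sqrt{1-u^2}\,e^{s\atanh u}$ for $s=\pm1$ yields
\begin{align*}
Z(G,h)&=Z(G',h)\,\cosh J_e\,\big(1+\theta_e\langle\sigma_i\sigma_j\rangle\big),\\
Z(G',h')&=Z(G',h)\,N/q,\\
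\Phi_{G,h}(\nu)&=\Phi_{G',h'}(\nu')+\log\frac{q\cosh J_e}{1+\theta_eab}.
\end{align*}
Consequently,
\[
\big[\log Z(G,h)-\Phi_{G,h}(\nu)\big]-\big[\log Z(G',h')-\Phi_{G',h'}(\nu')\big]=\log\frac{(1+\theta_eab)(1+\theta_e\langle\sigma_i\sigma_j\rangle)}{N}.
\]
Because $\langle\sigma_i\rangle=a$, we have $N=1+\theta_eab+\theta_ea\langle\sigma_j\rangle+\theta_e^2ab\langle\sigma_i\sigma_j\rangle$. The numerator above therefore equals $N+\theta_e\Cov_{G',h}(\sigma_i,\sigma_j)$. The covariance is nonnegative and $N\ge(1-\theta_e)^2$, so \eqref{eq:cut} follows from $\log(1+x)\le x$.
\end{proof}

We bound the covariance in \eqref{eq:cut} by counting paths. For $U\subset V$, $j\in U$ and $v\notin U$, let
\[
W_U(j,v):=\sum_{P}\prod_{e\in P}\theta_e ,
\]
where $P$ ranges over the self-avoiding paths from $j$ to $v$ whose vertices, apart from $v$, lie in $U$. Deleting edges can only decrease $W_U$. The next lemma combines the recursion of Weitz \cite{Weitz} with the covariance comparison of Newman \cite{Newman}. Its proof is in Appendix A.

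\begin{lemma}\label{lem:cov}
If $j\in U$ and $i\notin U$, then for every $h$,
\[
\Cov_{G,h}(\sigma_i,\sigma_j)\le\sum_{v\notin U}W_U(j,v)\,\Cov_{G,h}(\sigma_i,\sigma_v).
\]
\end{lemma}

At a phase transition the susceptibility can be of order $n$. Part (a) of the following lemma shows that it is nevertheless bounded on average along a suitable curve of fields. Part (b) bounds the cost of averaging.

\begin{lemma}\label{lem:avg}
(a) Let $y:\R\to\R^V$ be such that $x\mapsto y(x)-x\one$ is monotone. Then $\int_\R\chi_i(G,y(x))\,dx\le2$ for every $i$.

(b) For every $z\in\R^V$ and $\delta>0$,
\[
D(h)\le\frac1{2\delta}\int_{-\delta}^{\delta}D(h+xz)\,dx+\frac{\delta\|z\|_1}{2},
\]
and the same holds for $\DM$.
\end{lemma}

\begin{proof}
(a) The function $f(x)=m_i(G,y(x))$ is nondecreasing with values in $[-1,1]$. It is therefore differentiable almost everywhere, with $\int f'\le2$. For $t>0$ we have $f(x+t)\ge m_i(G,y(x)+t\one)$. Hence $f'(x)\ge\chi_i(G,y(x))$ wherever $f'(x)$ exists.

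(b) By convexity, $\log Z(G,h)$ is at most the average of $\log Z(G,h+xz)$ over $x\in[-\delta,\delta]$. Both $\log\ZB$ and $\log\ZM$ are maxima of affine functions of $h$ with slopes in $[-1,1]^V$. They therefore change by at most $|x|\,\|z\|_1$, and the average of $|x|$ is $\delta/2$.
\end{proof}

\section{Accuracy of the Bethe Approximation}\label{sec:bethe}

In this section we construct a BP fixed point whose free energy is close to $\log Z$, and then estimate the difference.

\subsection{A monotone cutting scheme}

Enumerate the edges as $e_1,\dots,e_{|E|}$, and label the endpoints of $e_t$ as $i_t$ and $j_t$ in either order. Let $G_t=(V,\{e_1,\dots,e_t\})$. Algorithm~\ref{alg:cut} defines, for every $t$ and every field $h$, a message vector $\nu^t(h)$ on $G_t$ and a new field $S_t(h)$. It uses exact magnetizations, so it serves only as a device for the proof. The free parameter $b$ of Lemma~\ref{lem:cut} is chosen so that at most one BP equation is violated, which makes Lemma~\ref{lem:improve} applicable.

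\begin{algorithm}[ht]
\caption{The monotone cutting scheme}\label{alg:cut}
\begin{algorithmic}
\State Let $\nu^0(h)$ be the empty message vector.
\For{$t=1,\dots,|E|$ and each $h\in\R^V$, writing $e=e_t$, $i=i_t$, $j=j_t$,}
\State Set $a(h)=m_i(G_{t-1},h)$ and $h'(b,h)=h+\atanh(\theta_eb)\one_i+\atanh(\theta_ea(h))\one_j$.
\State Let $b(h)$ be the greatest fixed point in $[-1,1]$ of
\begin{equation}\label{eq:psi}
b\mapsto\tanh\Big(h_j+\sum_{k:\,kj\in E(G_{t-1})}\atanh\big(\theta_{kj}\,\nu^{t-1}_{k\to j}(h'(b,h))\big)\Big).
\end{equation}
\State Set $S_t(h)=h'(b(h),h)$.
\State Extend $\nu^{t-1}(S_t(h))$ to $\tilde\nu(h)$ on $G_t$ by $\tilde\nu_{i\to j}=a(h)$ and $\tilde\nu_{j\to i}=b(h)$.
\State Set $\nu^t(h)=\lim_{k\to\infty}T_{G_t,h}^k(\tilde\nu(h))$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:scheme}
Algorithm~\ref{alg:cut} is well defined. For every $t\ge1$, the vector $\nu^t(h)$ is a fixed point of $T_{G_t,h}$, and the maps $h\mapsto\nu^t(h)$ and $h\mapsto S_t(h)-h$ are monotone. The gaps $\Gamma_t(h):=\log Z(G_t,h)-\Phi_{G_t,h}(\nu^t(h))$ satisfy $\Gamma_0=0$ and
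\begin{equation}\label{eq:recursion}
\Gamma_t(h)\le\Gamma_{t-1}(S_t(h))+\kappa_{e_t}\Cov_{G_{t-1},h}(\sigma_{i_t},\sigma_{j_t}).
\end{equation}
\end{lemma}

\begin{proof}
On $G_0$, both $\log Z$ and $\Phi$ equal $\sum_i\log(2\cosh h_i)$, so $\Gamma_0=0$. Assume that $\nu^{t-1}(h)$ is a fixed point for every $h$ and is monotone in $h$. This holds trivially for $t=1$.

By the FKG inequality $a(h)$ is monotone. Hence $h'(b,h)$ and the right side of \eqref{eq:psi} are monotone in $(b,h)$. By Tarski's theorem $b(h)$ exists and is monotone. It follows that $S_t(h)-h$, $S_t(h)$ and $\tilde\nu(h)$ are monotone.

Now compare $\tilde\nu(h)$ with $T_{G_t,h}(\tilde\nu(h))$. They agree on the directed edges of $G_{t-1}$, by the induction hypothesis and the last statement of Lemma~\ref{lem:cut}. They agree on $j\to i$ because $b(h)$ is a fixed point of \eqref{eq:psi}. So they differ in at most one coordinate, and are therefore comparable. By Lemma~\ref{lem:improve}, the limit $\nu^t(h)$ exists, is a fixed point, and satisfies
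\[
\Phi_{G_t,h}(\nu^t(h))\ge\Phi_{G_t,h}(\tilde\nu(h)).
\]
Together with \eqref{eq:cut}, this gives \eqref{eq:recursion}. Finally, $\nu^t$ is monotone because it is a pointwise limit of the monotone maps $h\mapsto T^k_{G_t,h}(\tilde\nu(h))$.
\end{proof}

\subsection{General graphs}

For each edge $e$, choose a labeling $i,j$ of its endpoints and a set $U_e\subset V$ with $j\in U_e$ and $i\notin U_e$. With paths counted in $G-e$, define
\[
c_e:=\min\{1,W_{U_e}(j,i)\},\qquad\omega_e:=\max_{v\notin U_e\cup\{i\}}W_{U_e}(j,v),
\]
where an empty maximum is zero. The number $c_e$ measures the cycles through $e$ that stay in $U_e\cup\{i\}$. The number $\omega_e$ is the largest weight carried to a single exit vertex. Conditions for decay of correlations involve the sum over all exit vertices, and it is the passage from this sum to a maximum that removes the restriction on the temperature. Set
\[
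L:=\sum_{e\in E}\kappa_ec_e,\qquad\Omega:=\sum_{e\in E}\kappa_e\omega_e .
\]

\begin{theorem}\label{thm:general}
For every such choice and every $h\in\R^V$,
\begin{equation}\label{eq:integrated}
\int_\R\big(D(h+x\one)-L\big)_+\,dx\le2\Omega
\end{equation}
and
\begin{equation}\label{eq:pointwise}
0\le D(h)\le L+\sqrt{2n\Omega}.
\end{equation}
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:cut} with the chosen labelings. Define curves of fields by
\[
y^{|E|}(x)=h+x\one,\qquad y^{t-1}(x)=S_t(y^t(x)).
\]
Since $S_t(h)-h$ is monotone in $h$, downward induction shows that $y^t(x)-x\one$ is monotone in $x$ for every $t$. By \eqref{eq:YFW} and \eqref{eq:recursion},
\[
D(h+x\one)\le\Gamma_{|E|}(h+x\one)\le\sum_{t}\kappa_{e_t}\Cov_{G_{t-1},y^t(x)}(\sigma_{i_t},\sigma_{j_t}).
\]
The graph $G_{t-1}$ is a subgraph of $G-e_t$, and all covariances of spins lie in $[0,1]$. Lemma~\ref{lem:cov} therefore bounds the $t$-th covariance by $c_{e_t}+\omega_{e_t}\chi_{i_t}(G_{t-1},y^t(x))$. Thus
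\[
\big(D(h+x\one)-L\big)_+\le\sum_t\kappa_{e_t}\omega_{e_t}\,\chi_{i_t}(G_{t-1},y^t(x)).
\]
Integrating and applying Lemma~\ref{lem:avg}(a) to each term proves \eqref{eq:integrated}. Lemma~\ref{lem:avg}(b) with $z=\one$ then gives $D(h)\le L+\Omega/\delta+n\delta/2$ for every $\delta>0$. Taking the infimum over $\delta$ gives the upper bound in \eqref{eq:pointwise}. The lower bound is Ruozzi's theorem \cite{Ruozzi}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:general} is informative even when every edge lies on many short cycles. Consider the torus $(\mathbb Z/\ell\mathbb Z)^d$ with $\ell\ge10$ and couplings at most $\beta/d$, where $\beta$ is fixed and $d\to\infty$. Let $U_e$ be the ball of radius $3$ around $j$, with $i$ removed. A path exits at distance $\rho=4$ from $j$, or at $i$, in which case $\rho=1$. Read backwards, it makes $k$ steps away from $j$ and $\rho+k$ steps towards $j$, for some $k$. These steps have at most $2d$ and $4$ choices, respectively. So for a given exit and a given $k$, the total weight is at most $(8\theta)^\rho(32d\theta^2)^k$. For the exit $i$ we have $k\ge1$. Hence $c_e=O(d^{-2})$ and $\omega_e=O(d^{-4})$, and $D(h)=O(n/d^2)$ uniformly in $h$, on both sides of the phase transition.
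\end{remark}

\subsection{Graphs of large girth}

For $r\ge1$, call an edge $e$ \emph{$r$-acyclic} if it has an endpoint $j$ with the following property: the edges of $G$ that touch a vertex at distance less than $r$ from $j$ form a tree.

\begin{theorem}\label{thm:girth}
Let $\theta=\max_e\theta_e$. If all but $k$ edges of $G$ are $r$-acyclic, then for every $h$,
\begin{equation}\label{eq:treelike}
D(h)\le\frac{k\theta}{(1-\theta)^2}+\frac{\sqrt{2n|E|\,\theta^{r+1}}}{1-\theta}.
\end{equation}
If $G$ has girth at least $g\ge3$ and $\varepsilon:=\sqrt{2n|E|}\,\theta^{g/4}/(1-\theta)$, then for every $h$,
\begin{equation}\label{eq:girth}
D(h)\le\varepsilon\qquad\text{and}\qquad\int_\R D(h+x\one)\,dx\le\frac{\varepsilon^2}{n}.
\end{equation}
\end{theorem}

\begin{proof}
If $e=ij$ is not $r$-acyclic, take $U_e=V\setminus\{i\}$. Then $c_e\le1$ and $\omega_e=0$.

If $e$ is $r$-acyclic, with $j$ as in the definition, let $U_e$ consist of the vertices at distance less than $r$ from $j$ in $G-e$. The tree in the definition contains $e$ and every edge that touches $U_e$. Hence $i\notin U_e$, and no path counted by $W_{U_e}$ ends at $i$, since either would create a cycle in this tree. For the same reason, each $v\notin U_e$ is reached by at most one such path, and its length is at least $r$. Thus $c_e=0$ and $\omega_e\le\theta^r$.

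These choices give $L\le k\theta/(1-\theta)^2$ and $\Omega\le|E|\theta^{r+1}/(1-\theta)^2$, so \eqref{eq:treelike} follows from \eqref{eq:pointwise}.

Now let the girth be at least $g$, and take $r=\lfloor(g-1)/2\rfloor$. Consider a breadth-first search tree rooted at $j$. An edge outside this tree that touches a vertex of depth less than $r$ would close a cycle of length at most $2r<g$. So every edge is $r$-acyclic and $L=0$. Since $r+1\ge g/2$, we have $2n\Omega\le\varepsilon^2$, and \eqref{eq:girth} follows from Theorem~\ref{thm:general}.
\end{proof}

We note two consequences. First, \eqref{eq:treelike} gives $\sup_hD(h)=o(n)$ along any locally tree-like sequence with bounded degrees and couplings. In a random $d$-regular graph with $d$ fixed, the expected number of edges that are not $r$-acyclic is $O(\sqrt n)$ for $r=\lfloor\frac14\log_dn\rfloor$. So with high probability $D(h)\le n^{1-c}$, for some $c=c(d,\theta)>0$. This holds simultaneously for all fields and all couplings with $\theta_e\le\theta$, including those chosen after the graph is seen.

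Second, the guarantees for solving \eqref{eq:bethe} become guarantees for $\log Z$. For instance, when $h\ge0$, Theorem 1.3 of \cite{Koehler} shows that $t$ BP iterations from the all-ones vector give a value of $\Phi$ within $(8n|E|(1+\max_eJ_e)/t)^{1/2}$ of $\log\ZB$. On a graph of girth $g$, its distance to $\log Z$ is larger by at most $\varepsilon$.

\subsection{Marginals}

Let $\err(h)$ be the largest value of $\sum_i|\E_{p_i}[\sigma_i]-m_i(G,h)|$ over the maximizers $p$ of \eqref{eq:bethe}. By compactness this function is upper semicontinuous, hence measurable. It cannot be small for every $h$. At zero field and low temperature the true magnetizations vanish by symmetry, while on a regular graph of degree at least three the Bethe maximizers break the symmetry. The next result shows that such fields are rare.

\begin{theorem}\label{thm:marg}
Let $G$ have girth at least $g$, and let $\varepsilon$ be as in Theorem~\ref{thm:girth}. For every $h$,
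\[
\int_\R\err(h+x\one)\,dx\le4\varepsilon .
\]
If $h\ge\eta\one$ for some $\eta>0$, then also $\err(h)\le4\sqrt{n\varepsilon/\eta}$.
\end{theorem}

\begin{proof}
We omit $G$ from the notation. Let $m^*$ be the vector of means of a maximizer at $h$, and let $z\in\{\pm1\}^V$ satisfy $z^\top(m^*-m(h))=\|m^*-m(h)\|_1$. For $t>0$,
\[
t\,z^\top m^*\le\log\frac{\ZB(h+tz)}{\ZB(h)}\le\log\frac{Z(h+tz)}{Z(h)}+D(h)\le t\,z^\top m(h+tz)+D(h).
\]
These steps use \eqref{eq:bethe}, the bound $\ZB\le Z$, and the convexity of $\log Z$, respectively. Both $m(h)$ and $m(h+tz)$ lie between $m(h-t\one)$ and $m(h+t\one)$. Therefore
\begin{equation}\label{eq:marg}
\err(h)\le\sum_i\big[m_i(h+t\one)-m_i(h-t\one)\big]+D(h)/t .
\end{equation}
Replace $h$ by $h+x\one$ and integrate over $x$. Each bracket integrates to $4t$, because $m_i(h+x\one)$ increases from $-1$ to $1$. By \eqref{eq:girth} the total is at most $4nt+\varepsilon^2/(nt)$. The choice $t=\varepsilon/(2n)$ proves the first claim.

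For the second claim we use the GHS inequality \cite{GHS}, which states that $\partial^2m_i/\partial h_u\partial h_v\le0$ at nonnegative fields. It shows that $x\mapsto m_i(h+x\one)$ is concave on $[-\eta,\infty)$, where it takes values in $[0,1]$. Its slope on $[-\eta/2,\infty)$ is thus at most $2/\eta$. So for $t\le\eta/2$, \eqref{eq:marg} gives $\err(h)\le4nt/\eta+\varepsilon/t$. If $\varepsilon\le n\eta$, take $t=\sqrt{\varepsilon\eta/(4n)}$. Otherwise the claim follows from $\err(h)\le2n$.
\end{proof}

\section{Graphs of Large Degree}\label{sec:degree}

With $U_e=\{j\}$, Theorem~\ref{thm:general} gives the order $n/\sqrt d$ for degrees $d$ and couplings $\beta/d$. We now improve this by weakening all edges together and continuously. Large covariances then make the compensating field more sensitive to $h$, and the error turns out to be only logarithmic in this sensitivity.

\subsection{A continuous cutting scheme}

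Regard $J$ as a symmetric matrix with zero diagonal. Then $\log\ZM(G,h)$ is the maximum over $b\in[-1,1]^V$ of
\[
F_h(b):=\tfrac12b^\top Jb+h^\top b+\sum_iH(b_i),
\]
where $H(b_i)$ is the entropy of a spin with mean $b_i$. For $s\in[0,1]$, let $Z_s(y)$, $m_s(y)$ and $C_s(y)$ be the partition function, mean vector and covariance matrix of the model with couplings $(1-s)J$ and field $y$. Given $h$ and $b$, let $y(s)=y(s;h,b)$ solve
\begin{equation}\label{eq:ode}
y'(s)=\tfrac12J\big(m_s(y(s))+b\big),\qquad y(0)=h .
\end{equation}
The right side is smooth and globally Lipschitz in $y$. So the solution exists on $[0,1]$ and is smooth in $(h,b)$.

\begin{lemma}\label{lem:flow}
The map $(h,b)\mapsto y(1;h,b)$ is monotone. There is a monotone map $h\mapsto b(h)\in[-1,1]^V$ such that, with $y(s)=y(s;h,b(h))$,
\begin{equation}\label{eq:flow}
\log Z(G,h)=F_h(b(h))+\frac12\int_0^1\tr\big(JC_s(y(s))\big)\,ds .
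\end{equation}
\end{lemma}

\begin{proof}
Write $m=m_s(y(s))$ and $C=C_s(y(s))$. The Jacobian of $y(s)$ with respect to $h$ solves $Y'=\frac12JCY$ with $Y(0)=I$. The Jacobian with respect to $b$ solves $Y'=\frac12JCY+\frac12J$ with $Y(0)=0$. Since $J$ and $C$ have nonnegative entries, Picard iteration shows that both Jacobians do too. This proves the first claim.

Let $b=b(h)$ be the greatest fixed point of $b\mapsto\tanh y(1;h,b)$, with $\tanh$ applied coordinatewise. It is monotone in $h$ by Tarski's theorem. Along \eqref{eq:ode},
\begin{align*}
\frac{d}{ds}\log Z_s(y(s))&=-\tfrac12\tr(JC)-\tfrac12m^\top Jm+\tfrac12m^\top J(m+b)\\
&=-\tfrac12\tr(JC)+b^\top y'(s)-\tfrac12b^\top Jb .
\end{align*}
At $s=1$ the spins are independent with means $\tanh y(1)=b$, so $\log Z_1(y(1))=b^\top y(1)+\sum_iH(b_i)$. Integrating over $[0,1]$ gives \eqref{eq:flow}.
\end{proof}

\subsection{The error bound}

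For each vertex set $\alpha_i:=\max_kJ_{ik}>0$ and $\Lambda_i:=\sum_kJ_{ik}$. Note that $1\le\Lambda_i/\alpha_i\le\deg i$.

\begin{theorem}\label{thm:degree}
For every graph $G$ and every $h\in\R^V$,
\[
0\le D(h)\le\DM(h)\le\sum_{i\in V}\alpha_i\log\frac{4\Lambda_i}{\alpha_i}.
\]
In particular, if all degrees are at most $d$ and all couplings at most $\beta/d$, then $\DM(h)\le\beta n\log(4d)/d$.
\end{theorem}

\begin{proof}
Let $w(s)=w(s;h)$ be the derivative of $y(s;h+x\alpha,b)$ with respect to $x$ at $x=0$, with $b=b(h)$ held fixed. Writing $C=C_s(y(s))$, we have
\[
w'=\tfrac12JCw,\qquad w(0)=\alpha ,
\]
and so $w(s)\ge\alpha>0$.

For $k\ne i$, apply Lemma~\ref{lem:cov} with the set $\{i\}$ and the outside vertex $k$. This gives
\[
C_{ik}\le\sum_l\tanh\big((1-s)J_{il}\big)C_{lk}\le(JC)_{ik}.
\]
The numbers $J_{ik}C_{ik}$ are nonnegative and symmetric in $i,k$, and $w_k/w_i+w_i/w_k\ge2$. Hence
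\[
\tr(JC)=\sum_{i\ne k}J_{ik}C_{ik}\le\sum_{i\ne k}J_{ik}C_{ik}\frac{w_k}{w_i}\le\sum_i\frac{\alpha_i}{w_i}\sum_k(JC)_{ik}w_k=2\sum_i\alpha_i\frac{w_i'}{w_i}.
\]
Substituting this into \eqref{eq:flow}, we obtain for every $h$
\begin{equation}\label{eq:logw}
\DM(h)\le\sum_i\alpha_i\log\frac{w_i(1;h)}{\alpha_i}.
\end{equation}

We now average over the fields $h^x=h+x\alpha$ with $|x|\le\frac12$. By Lemma~\ref{lem:flow}, the function $f_i(x)=y_i(1;h^x,b(h^x))$ is nondecreasing, and $f_i(x+t)\ge y_i(1;h^{x+t},b(h^x))$ for $t>0$. Thus $f_i'(x)\ge w_i(1;h^x)$ almost everywhere. By \eqref{eq:ode} we also have $|f_i(x)-h^x_i|\le\Lambda_i$. It follows that
\[
\int_{-1/2}^{1/2}w_i(1;h^x)\,dx\le f_i(\tfrac12)-f_i(-\tfrac12)\le\alpha_i+2\Lambda_i\le3\Lambda_i .
\]
Lemma~\ref{lem:avg}(b) with $z=\alpha$ and $\delta=\frac12$, together with \eqref{eq:logw} and Jensen's inequality, now gives
\[
\DM(h)\le\sum_i\alpha_i\Big(\log\frac{3\Lambda_i}{\alpha_i}+\frac14\Big).
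\]
Since $3e^{1/4}<4$, the theorem follows.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Two classical examples, the cycle and the critical Curie--Weiss model, limit how far Theorems~\ref{thm:girth} and~\ref{thm:degree} can be improved.

\begin{proposition}\label{prop:lower}
(a) If $G$ is a disjoint union of cycles of length $g$ and $\theta_e=\theta$ for all $e$, then $D(0)=\frac ng\log(1+\theta^g)$.

(b) If $G$ is a disjoint union of complete graphs on $N=d+1$ vertices and $J_e=1/N$ for all $e$, then $D(0)\ge\frac nN\big(\frac14\log N-2\big)$.
\end{proposition}

\begin{proof}
In both cases the graph is regular, of some degree $\Delta$ with $(\Delta-1)\theta<1$. Subadditivity of $\tanh$ on $[0,\infty)$ gives $\|T_{G,0}(\nu)\|_\infty\le(\Delta-1)\theta\|\nu\|_\infty$. So $\nu=0$ is the only fixed point, and by \eqref{eq:YFW},
\[
\ZB(G,0)=2^n\prod_e\cosh J_e .
\]
Part (a) follows because a cycle has partition function $(2\cosh J_e)^g(1+\theta^g)$.

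For (b), consider one complete graph. The Gaussian integral formula and the inequality $\log\cosh u\ge u^2/2-u^4/12$ give
\[
2^{-N}Z=\frac1{\sqrt{2\pi e}}\int_\R e^{-x^2/2}\cosh^N\!\big(x/\sqrt N\big)\,dx\ge\frac1{\sqrt{2\pi e}}\int_\R e^{-x^4/(12N)}\,dx\ge\frac{2e^{-1/12}N^{1/4}}{\sqrt{2\pi e}}\ge\frac{N^{1/4}}e .
\]
Moreover, $\binom N2\log\cosh(1/N)\le1/4$. Summing over the $n/N$ components proves (b).
\end{proof}

For fixed $\theta\in(0,1)$ and bounded degrees, the worst-case value of $D/n$ at girth $g$ therefore lies between $\theta^{(1+o(1))g}$ and $\theta^{(1/4-o(1))g}$. For degrees at most $d$ and couplings at most $\beta/d$, with $\beta\ge1$ fixed, the worst-case values of $D/n$ and $\DM/n$ are both $\Theta(\log d/d)$ as $d\to\infty$.

\section{Concluding Remarks}\label{sec:conclusion}

We have shown that the Bethe approximation of an attractive Ising model is exponentially accurate in the girth, at every temperature and for every field. We have also determined the worst-case order of the Bethe and mean-field errors in terms of the degree. Both results come from replacing interactions by fields that are monotone in the original field, so that phase transitions can be averaged out along the whole interpolation.

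The best constant in the girth exponent remains open. The integrated bound in \eqref{eq:girth} already has order $\theta^{g/2}$, and a square root is lost only in passing to a fixed field. The argument of Section~\ref{sec:degree} avoids this loss, but we have not been able to adapt it to the removal of whole edges. It would also be interesting to extend the results to log-supermodular models with higher-order factors or more than two labels.

\section*{Appendix A: Covariances and Self-Avoiding Paths}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
For real numbers $x,x'$, let $\varrho(x,x')=\tanh(|x-x'|/2)$. Subadditivity of $\tanh$ gives
\[
\varrho\Big(\sum_lx_l,\sum_lx_l'\Big)\le\sum_l\varrho(x_l,x_l').
\]
Let $f_e(x)=\atanh(\theta_e\tanh x)$. This function is odd, and its derivative $\theta_e/(1+(1-\theta_e^2)\sinh^2x)$ decreases in $|x|$. Among intervals of a given length, its increment is therefore largest on the one centered at zero, so $|f_e(x)-f_e(x')|\le2f_e(|x-x'|/2)$. The same reasoning applies to $\tanh$. Hence
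\begin{equation}\label{eq:contract}
\varrho(f_e(x),f_e(x'))\le\theta_e\,\varrho(x,x'),\qquad|\tanh x-\tanh x'|\le2\varrho(x,x').\tag{A.1}
\end{equation}

For a field $u$ and $j\in U$, let $Y^U_j(u)=\atanh m_j(G[U],u)$, where $G[U]$ is the induced subgraph and $u$ is restricted to $U$. Fix $v\notin U$, and let $J_{\cdot v}$ be the vector $(J_{kv})_k$. We claim that for every $u$,
\begin{equation}\label{eq:saw}
\varrho\big(Y^U_j(u+J_{\cdot v}),\,Y^U_j(u-J_{\cdot v})\big)\le W_U(j,v).\tag{A.2}
\end{equation}
We argue by induction on $|U|$. Let $k_1,\dots,k_q$ be the neighbors of $j$ in $U$, and let $U'=U\setminus\{j\}$. Then
\[
Y^U_j(u)=u_j+\frac12\log\frac{Z(G[U'],u+J_{\cdot j})}{Z(G[U'],u-J_{\cdot j})}=u_j+\sum_{l=1}^qf_{jk_l}\big(Y^{U'}_{k_l}(u+\xi^l)\big),
\]
where $\xi^l=\sum_{l'<l}J_{jk_{l'}}\one_{k_{l'}}-\sum_{l'>l}J_{jk_{l'}}\one_{k_{l'}}$. The second equality is obtained by changing the added field from $-J_{jk_l}$ to $J_{jk_l}$ one neighbor at a time. Apply this formula to the two fields $u\pm J_{\cdot v}$. The first terms differ by $2J_{jv}$. By subadditivity, \eqref{eq:contract} and the induction hypothesis, the left side of \eqref{eq:saw} is at most
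\[
\tanh J_{jv}+\sum_{l=1}^q\theta_{jk_l}W_{U'}(k_l,v)=W_U(j,v).
\]
For $|U|=1$ the sum is empty, which gives the base case. This proves \eqref{eq:saw}.

Now let $\phi(\sigma)$ be the conditional expectation of $\sigma_j$ given the spins outside $U$. Then
\[
\phi(\sigma)=\tanh Y^U_j\Big(h+\sum_{v\notin U}J_{\cdot v}\sigma_v\Big).
\]
By \eqref{eq:contract} and \eqref{eq:saw}, flipping $\sigma_v$ changes $\phi$ by at most $2W_U(j,v)$. So the function $\sum_{v\notin U}W_U(j,v)\sigma_v-\phi(\sigma)$ is monotone in $\sigma$. By the FKG inequality, its covariance with $\sigma_i$ is nonnegative. Since $i\notin U$, we have $\Cov_{G,h}(\sigma_i,\phi)=\Cov_{G,h}(\sigma_i,\sigma_j)$, and the lemma follows.
\end{proof}

\end{document}
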